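# Low-Rank Tensor Regression: Oracle Risk in Polynomial Time and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an efficient estimator of a low-rank coefficient tensor can match the oracle that knows its singular subspaces. The tensor has fixed order $K\ge3$, side length $d\to\infty$ and rank at most $r$ in every mode. The noise is Gaussian with known variance $\sigma^2$. For asymptotically orthonormal designs with $n$ samples, we give a polynomial-time estimator with worst-case risk at most
$$
(1+\varepsilon)\frac{\sigma^2}{n}\max\{r^K,\;c_K\,r\,d^{K/2}\},\qquad c_K=\sqrt{(K-1)^{K-1}/K^K}.
$$
It needs no condition on the singular values. No estimator can improve the first term. Under an explicit prior, no polynomial estimator of degree up to a constant multiple of $r^{1/6}$ can improve the second, including its constant. Thus the oracle risk is attainable when $r^{K-1}\ge c_Kd^{K/2}$, and low-degree polynomials miss it below this boundary. At bounded signal-to-noise ratio, the upper bound extends to undersampled Gaussian designs.

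## 1 INTRODUCTION

An estimator has the oracle property, in the sense of risk, if not knowing the structure costs it nothing asymptotically. Anonymous (2025) seeks this property for tensor regression, using non-convex versions of the penalties of Raskutti et al. (2019). Its low-rank benchmark is unusually strong, since the oracle is told the singular subspaces. For a single low-rank unfolding this benchmark is out of reach: the oracle fits $r^2$ numbers, while the model contains linear spaces of dimension $rd^{K-1}$. When every mode has low rank, the core can dominate the parameter count, and the question becomes computational.

Existing polynomial-time guarantees for this Tucker model hold up to constants and under conditions on the singular values (Zhang and Xia, 2018; Han et al., 2022; Tong et al., 2022; Luo and Zhang, 2024). Exact thresholds are known for tensor unfolding. At bounded rank and unit noise, it detects a direction when the squared singular value exceeds $d^{K/2}$ (Ben Arous et al., 2023; Feldman and Donoho, 2023; Lebeau et al., 2025). At rank one this constant is no barrier, because more computation buys a smaller one (Wein et al., 2019; Kunisky et al., 2024; Li, 2025).

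We show that growing rank produces a sharp threshold for low-degree estimation, and we give an algorithm that reaches it. For third-order tensors the threshold is $2/(3\sqrt3)\approx0.385$ times that of unfolding. The algorithm uses the weak information that each unfolding carries below its own threshold to reweight the other modes. Its guarantee holds for every tensor of rank at most $r$, and identifies the rank from which the oracle risk is attained. The order $r^K+rd^{K/2}$ follows from ordinary spectral thresholding, and we do not claim it as new.

Several tools come from earlier work. The diagrams below are the melonic graphs of random tensor theory, whose enumeration gives the number $c_K^2$ (Bonzom et al., 2011). Graph invariants were applied to tensor PCA by Ouerfelli et al. (2022) and Kunisky et al. (2024). Debiasing with imaginary noise goes back to Stefanski (1989). The lower bound starts from an inequality of Schramm and Wein (2022). The passage to undersampled designs follows the denoising principle of Donoho et al. (2013) and the conditioning method of Bayati and Montanari (2011).

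**Notations.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathcal A_{(j)}$ for the mode-$j$ unfolding and $\times_j$ for the mode product. The tensor $\mathcal A\times(P_j)$ has $P_j$ applied in every mode $j$. For a matrix $M$ acting on the modes other than $j$, put
$$G_j(\mathcal A;M)=\mathcal A_{(j)}M\mathcal A_{(j)}^\top .$$
An argument $M_i$ acts on mode $i$ and as the identity elsewhere. The span of the eigenvectors of $H$ with eigenvalue above $\tau$ is $\mathrm{Top}_\tau H$. Limits are taken as $d\to\infty$ with $K\ge3$ fixed.

## 2 PROBLEM FORMULATION

### 2.1 Tensor Regression Model

We observe
$$\mathcal Y^{(i)}=\langle\mathcal A^*,\mathcal X^{(i)}\rangle+\mathcal E^{(i)},\qquad i=1,\dots,n .$$
The covariate is contracted with some modes of $\mathcal A^*\in(\mathbb R^d)^{\otimes K}$, and the other modes index the response. The noise entries are independent $N(0,\sigma^2)$ with $\sigma>0$ known. The coefficient lies in
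$$\mathbb T_r=\{\mathcal A:\ \operatorname{rank}\mathcal A_{(j)}\le r\text{ for all }j\},\qquad 1\le r\le d.$$

### 2.2 The Oracle and the Target Risk

The oracle is given $r$-dimensional spaces containing the column spaces of the $K$ unfoldings. It fits the $r^K$ core entries by least squares. We compare it with
$$R=\max\{r^K,\ c_K\,r\,d^{K/2}\},\qquad c_K^2=\frac{(K-1)^{K-1}}{K^K}.$$

## 3 MAIN THEORY

### 3.1 Technical Assumptions

Let $\mathfrak X$ be the design operator. We use one of two alternative assumptions.

**Assumption 1 (Strong convexity and smoothness).** The design is fixed, and $\rho^-I\preceq\mathfrak X^*\mathfrak X/n\preceq\rho^+I$ with $\rho^->0$.

Independent standard Gaussian covariates give $\rho^\pm\to1$ when $n$ is much larger than the number of covariate entries. Under Assumption 1, the oracle risk lies between $\sigma^2r^K/(n\rho^+)$ and $\sigma^2r^K/(n\rho^-)$. The first quantity also bounds the minimax risk from below, since least squares is minimax on a linear space.

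**Assumption 2 (Undersampled design).** The response is scalar, the covariates have independent $N(0,1)$ entries, and $\|\mathcal A^*\|_F\le b\sigma$ for a known constant $b$.

### 3.2 Statistical Error Analysis

**Theorem 1.** *Fix $\varepsilon>0$ and suppose that Assumption 1 holds. There is a randomized polynomial-time estimator, which does not use $r$, with the following property. For $d\ge d_0(K,\varepsilon)$, every $r$ and every $\mathcal A^*\in\mathbb T_r$, the bound*
$$\|\hat{\mathcal A}-\mathcal A^*\|_F^2\le(1+\varepsilon)\frac{\sigma^2}{n\rho^-}R$$
*holds in expectation, and also with probability at least $1-\varepsilon$.*

For the lower bound, let $\mathbb P_\theta$ be the law of $\mathcal A^*=\lambda\,\mathcal C\times(U_j)$. Here $\mathcal C\in(\mathbb R^r)^{\otimes K}$ and $U_j\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. The scale $\lambda$ is fixed by
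$$\mathbb E\|\mathcal A^*\|_F^2=\theta\,r\,d^{K/2}\frac{\sigma^2}{n\rho^+}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, $\theta\le c_K$ and $54K^3D^6\le r$. If every entry of $\hat{\mathcal A}$ is a polynomial of degree at most $D$ in the responses, then under $\mathbb P_\theta$,*
$$\mathbb E\|\hat{\mathcal A}-\mathcal A^*\|_F^2\ge\frac{\sigma^2}{n\rho^+}\big(\theta\,r\,d^{K/2}-r^2\big).$$

Theorem 2 is an unconditional statement about polynomials. Such bounds are standard evidence of computational hardness, but they do not cover all polynomial-time algorithms. Since $r^2=o(rd^{K/2})$, the two theorems give the following at once.

**Corollary 1 (Oracle boundary).** *Suppose that Assumption 1 holds with $\rho^+/\rho^-\to1$.*

- *If $\liminf r^{K-1}/d^{K/2}\ge c_K$, the estimator of Theorem 1 has at most $1+\varepsilon+o(1)$ times the oracle risk, uniformly on $\mathbb T_r$.*
- *If $\limsup r^{K-1}/d^{K/2}<c_K$, the estimators covered by Theorem 2 have at least $(1-o(1))c_Kd^{K/2}/r^{K-1}$ times the oracle risk under $\mathbb P_{c_K}$.*

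Well below this boundary, the relative error jumps from one to zero at $\theta=c_K$.

**Corollary 2 (All or nothing).** *Suppose that Assumption 1 holds with $\rho^+/\rho^-\to1$, that $r\to\infty$, and that $r^{K-1}=o(d^{K/2})$. Fix $\theta>0$ and consider the ratio $\mathbb E\|\hat{\mathcal A}-\mathcal A^*\|_F^2/\mathbb E\|\mathcal A^*\|_F^2$ under $\mathbb P_\theta$. If $\theta\le c_K$, it is at least $1-o(1)$ for the estimators covered by Theorem 2. If $\theta>c_K$, it can be made smaller than any fixed positive number in polynomial time.*

**Theorem 3.** *Fix $\varepsilon>0$. Suppose that Assumption 2 holds, $r$ is known, and $n\ge(1+\varepsilon)R$. For $d\ge d_0(K,\varepsilon,b)$ and every $\mathcal A^*\in\mathbb T_r$, a randomized polynomial-time estimator satisfies, with probability at least $1-\varepsilon$,*
$$\|\hat{\mathcal A}-\mathcal A^*\|_F^2\le(1+\varepsilon)\frac{\sigma^2R}{n-R}.$$
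*The exponent of the running time depends on $K,\varepsilon,b$.*

The oracle risk for this design is $\sigma^2r^K/(n-r^K-1)$. Above the boundary in Corollary 1, it is therefore matched at essentially every sample size at which the oracle is defined.

## 4 ESTIMATION ALGORITHM

Under Assumption 1, least squares is Gaussian with mean $\mathcal A^*$ and covariance at most $\sigma^2I/(n\rho^-)$. We add independent noise to make this an equality. A white Gaussian observation can be split into independent copies whose precisions sum to the original precision. We give a fraction $1-\varepsilon$ to a *main copy* and $\varepsilon/2$ to the first auxiliary copy. A constant number of further copies share the rest. After rescaling, the main copy is
$$\mathcal Y=\mathcal A+\sqrt v\,\mathcal Z,\qquad v=d^{-K/2},$$
with $\mathcal Z$ standard Gaussian. The target loss becomes $vR=\max\{vr^K,c_Kr\}$.

For an auxiliary copy $\mathcal Y'$ of variance $\kappa v$, put
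$$\hat G_j(M)=G_j(\mathcal Y';M)-\kappa v\operatorname{tr}(M)I.$$
Each round or step below uses a fresh auxiliary copy.

Take $\varepsilon$ small, and set $\tau=\varepsilon^2$, $L=\varepsilon^{-3}$ and $\zeta=L^{-K}$. Define
$$f_0(x)=\frac{\sqrt{1-1/K}}{1-x/\sqrt K},\qquad g(x)=\min\{(x-1)_+,1\}.$$
Let $f=f_0$ on $[0,1]$, and $f=(1-g)f_0(1)+gL$ on $[1,\infty)$. Starting from $X_1=\dots=X_K=0$, a *sweep* on a tensor $\mathcal A$ performs
$$X_j\leftarrow G_j\Big(\mathcal A;\bigotimes_{i\ne j}f(X_i)\Big),\qquad j=1,\dots,K\text{ in order}.\tag{1}$$
The algorithm uses polynomial approximations $\tilde f,\tilde g$ of $f,g$. These and the constants $B,T_1,T_2$ depend only on $K,\varepsilon$, and are chosen in Appendix B.

**Algorithm 1: Mode-wise reweighting**

1. Set $V_j^0=\mathrm{Top}_{B/3}\hat G_j(I)$. Writing $P_j^t$ for the projector onto $V_j^t$, set for $t=1,\dots,T_1$
$$V_j^t=V_j^{t-1}+\sum_{i\neq j}\mathrm{Top}_{\zeta/(6K^2)}\hat G_j(P_i^{t-1}).$$
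2. For each $t$, set $\hat V_j=\mathrm{Top}_\tau\big[P_j^t\,\hat G_j(\bigotimes_{i\ne j}P_i^t)\,P_j^t\big]$.
3. For each $t$, project the main copy and one auxiliary copy onto $\bigotimes_j(V_j^t)^\perp$. Refill the orthogonal complement with fresh noise of the same variance. Call the new main copy $\mathcal Y_0$.
   - Draw $J=\lceil\log d\rceil$ standard Gaussian tensors $\mathcal Z_l$. Run $T_2$ sweeps on each $\mathcal Y_0+\mathrm i\sqrt v\,\mathcal Z_l$, using $\tilde f$ and unconjugated transposes.
   - After each sweep, let $\hat M_j$ be the real part of the average of the $J$ matrices $\tilde g(X_j)$. Using the modified auxiliary copy, set $W_j=\mathrm{Top}_\tau\hat G_j(\hat M_{j+1})$, with indices modulo $K$.
4. The candidates are $\mathcal Y$, its projection onto $\bigotimes_jV_j^0$, and its projections onto all the spaces $\bigotimes_j(\hat V_j+W_j)$. Output the candidate closest to a last auxiliary copy.

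After the initial whitening, the cost is $O(d^{K+1}\log d)$ arithmetic operations and a constant number of $d\times d$ eigendecompositions. The constants are large, and we report no numerical experiments.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For cubic Tucker models with asymptotically orthonormal designs, we have matched a polynomial-time upper bound and a low-degree lower bound, including the leading constant. This locates the rank at which the subspace oracle is attained, in that computational sense. We have not proved the low-degree barrier for undersampled designs, or removed the bounded signal-to-noise ratio from Theorem 3. Unequal dimensions and ranks are also left open.

## References

Anonymous. High-dimensional tensor regression with oracle properties. Submission to AISTATS, 2025.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

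G. Ben Arous, D. Z. Huang, and J. Huang. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.

V. Bonzom, R. Gurau, A. Riello, and V. Rivasseau. Critical behavior of colored tensor models in the large $N$ limit. *Nucl. Phys. B*, 2011.

D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

M. Feldman and D. Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*, 2023.

R. Han, R. Willett, and A. Zhang. An optimal statistical and computational framework for generalized tensor estimation. *Ann. Statist.*, 2022.

D. Kunisky, C. Moore, and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

H. Lebeau, F. Chatelain, and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. *JMLR*, 2025.

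Z. Li. A smooth computational transition in tensor PCA. Preprint, 2025.

Y. Luo and A. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*, 2024.

M. Ouerfelli, M. Tamaazousti, and V. Rivasseau. Random tensor theory for tensor decomposition. *AAAI*, 2022.

G. Raskutti, M. Yuan, and H. Chen. Convex regularization for high-dimensional multiresponse tensor regression. *Ann. Statist.*, 2019.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi. Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements. *JMLR*, 2022.

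A. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Trans. Inf. Theory*, 2018.

# Supplementary Materials

## A Background

**Lemma 1.** *Each of the following holds with probability at least $1-Ce^{-d}$.*

*(a) For fixed symmetric $M$, $\ \|G_j(\mathcal Z;M)-\operatorname{tr}(M)I\|\le C(\sqrt d\|M\|_F+d\|M\|)$.*

*(b) For all projectors $P_j$ of ranks $s_j\le2r$, $\ \|\mathcal Z\times(P_j)\|_F\le(1+\varepsilon)\sqrt{s_1\cdots s_K}+C_{K,\varepsilon}\sqrt{rd}$.*

*Proof.* Part (a) is the Hanson–Wright inequality on a $1/4$-net of the sphere. For (b), fix $O_j\in\mathbb R^{s_j\times d}$ with $\|O_j\|\le1$. Then $\|\mathcal Z\times(O_j)\|_F$ is 1-Lipschitz in $\mathcal Z$, with mean at most $\sqrt{s_1\cdots s_K}$. Take a union bound over $\varepsilon/(2K)$-nets in spectral norm, of total size $e^{O(rd)}$. By multilinearity, the supremum exceeds the maximum over the nets by a factor of at most $1+\varepsilon$. ∎

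**Lemma 2.** *Let $H\succeq0$ have rank at most $r$. Let $\hat H,E$ be symmetric with $\frac12H-\frac\tau4I\preceq\hat H-E\preceq2H+\frac\tau4I$, for any $\tau>0$. The projector $P$ onto $\mathrm{Top}_\tau\hat H$ satisfies*
$$\operatorname{rank}P\le\#\{l:\lambda_l(H)>\tau/4\}+16\|E\|_F^2/\tau^2,\qquad \operatorname{tr}[(I-P)H]\le3\tau r+2\sqrt r\|E\|_F.$$
*If $E=0$, then also $\|(I-P)H(I-P)\|\le3\tau$.*

*Proof.* The rank bound is Weyl's inequality. On the range of $I-P$, the compression of $H$ is at most that of $\frac52\tau I-2E$. It has rank at most $r$, so taking the trace over its range gives the second bound. The last claim is immediate. ∎

**Lemma 3.** *Let $M$ be a fixed projector and $\tau\ge C\kappa v(\sqrt{d\operatorname{tr}M}+d)$. With probability at least $1-Ce^{-d}$, Lemma 2 applies to $H=G_j(\mathcal A;M)$ and $\hat H=\hat G_j(M)$ with $E=0$.*

*Proof.* Let $Q$ project onto the row space of $\mathcal A_{(j)}M$. The cross terms lie between $\pm\big(\frac12H+2\kappa vG_j(\mathcal Z;Q)\big)$, and $\operatorname{rank}Q\le d$. Apply Lemma 1(a) to $Q$ and to $M$. ∎

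## B Proof of Theorem 1

Call $\mathcal A\in\mathbb T_r$ *$B$-bounded* if $\|\mathcal A_{(j)}\|^2\le B$ for all $j$. Then $\|\mathcal A\|_F^2\le Br$ and $\|\mathcal A\times_jM\|_F\le\sqrt B\|M\|_F$.

### B.1 The noiseless iteration

The function $f$ is nondecreasing and Lipschitz, with $Lg\le f\le L$ and $f(0)^{K-1}\ge1/2$. It also satisfies
$$x/f(x)^{K-1}\le c_K\qquad(0\le x\le2).\tag{2}$$
Indeed, on $[0,1]$ the maximum is at $x=K^{-1/2}$ and equals $c_K$. On $[1,2]$, use $f(x)\ge xf_0(1)$.

**Lemma 4.** *Let $\mathcal A$ be $B$-bounded. Suppose that the squared singular values of $\mathcal A_{(j)}$ after the first $r_j$ sum to at most $\zeta r$. There is $T_2=T_2(K,L,B)$ such that the following holds after one of the first $T_2$ sweeps (1). Put*
$$D_j=\mathbf 1\{X_j\ge2\},\quad \Pi_j=I-D_j,\quad s_j=\operatorname{rank}D_j,\quad u_j=(r_j-s_j)_+,$$
*and let $\bar u$ be the mean of the $u_j$. Then $s_j\le r_j+r/L$, and*
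$$\operatorname{tr}\big[\Pi_jG_j(\mathcal A;g(X_i))\big]\le6r/L\quad(i\ne j),\tag{3}$$
$$\|\mathcal A\times(\Pi_j)\|_F^2\le c_K\bar u+3r/L.\tag{4}$$

*Proof.* Let $\Psi(x)=\int_0^xf$, and consider the potential
$$F=\big\langle\mathcal A,\mathcal A\times(f(X_j))\big\rangle-\sum_j\operatorname{tr}\big[X_jf(X_j)-\Psi(X_j)\big].$$
Initially $F\ge0$, and always $F\le L^KBr$. An update from $X$ to $X'$ increases $F$ by
$$\operatorname{tr}\big[\Psi(X')-\Psi(X)-f(X)(X'-X)\big]\ge\frac{\|f(X')-f(X)\|_F^2}{2\operatorname{Lip}f}.$$
This follows by summing the scalar inequality over pairs of eigenvalues, weighted by the squared inner products of their eigenvectors.

Hence some sweep changes each $f(X_j)$ by at most $C\sqrt{r/T_2}$ in Frobenius norm. After that sweep put $m_j=f(X_j)$ and $X_j'=G_j(\mathcal A;\bigotimes_{i\ne j}m_i)$. Telescoping and Cauchy–Schwarz give, for $T_2$ large,
$$|\operatorname{tr}[h(X_j'-X_j)]|\le r/L\qquad\text{whenever }\|h\|\le2.\tag{5}$$
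Since $\operatorname{rank}X_j\le r$, we get $\operatorname{tr}(\Pi_jX_j')\le3r$. Also $X_j'\succeq\frac L2G_j(\mathcal A;g(X_i))$. This proves (3).

The operators $m_j$ act on different modes, so they commute. The arithmetic–geometric mean inequality gives
$$I\preceq\frac1K\sum_jm_j^{1-K}\prod_{i\ne j}m_i .$$
Multiply by $\prod_j\Pi_j$, and drop the factors $\Pi_i$, $i\neq j$, from the $j$th term. By (5),
$$\|\mathcal A\times(\Pi_j)\|_F^2\le\frac1K\sum_j\operatorname{tr}\big[\Pi_jf(X_j)^{1-K}X_j\big]+r/L .$$
Since $X_j\preceq L^{K-1}G_j(\mathcal A;I)$, its eigenvalues after the first $r_j$ sum to at most $r/L$. This bounds $s_j$, and those eigenvalues contribute at most $2r/L$ to the trace. Exactly $u_j$ of the first $r_j$ eigenvalues are below 2. Each contributes at most $c_K$ by (2). ∎

### B.2 Estimating the iteration from noisy data

Define words recursively. A *$j$-word* is a finite, possibly empty, sequence of $j$-letters. A *$j$-letter* is a tuple $(w_i)_{i\ne j}$ in which $w_i$ is an $i$-word. The value of this letter is $G_j(\mathcal A;\bigotimes_iP_{w_i}(\mathcal A))$. The value $P_w(\mathcal A)$ of a word is the product of the values of its letters, and the empty word has value $I$.

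For a finite combination $P=\sum_wc_wP_w$, put $|P|^2=\sum_wc_w^2$. If $X=G_j(\cdot\,;\bigotimes_iP_i)$ and $p(x)=\sum_lp_lx^l$, then
$$|X|=\prod_{i\ne j}|P_i|,\qquad |p(X)|^2=\sum_lp_l^2|X|^{2l}.\tag{6}$$

**Lemma 5.** *Let $\mathcal A$ be $B$-bounded with $r=o(d)$. Let $U_j\in\mathbb R^{d\times r}$ have orthonormal columns whose span contains the range of $\mathcal A_{(j)}$. For a fixed combination $P$ of $j$-words, put $\hat M=\operatorname{Re}J^{-1}\sum_lP(\mathcal Y+\mathrm i\sqrt v\,\mathcal Z_l)$. Then, uniformly in $\mathcal A$,*
$$\mathbb E\|\hat M\|_F^2\le(|P|^2+o(1))d,\qquad \mathbb E\|\hat MU_j\|_F^2=O(r),\qquad \mathbb E\|U_j^\top(\hat M-P(\mathcal A))U_j\|_F^2=o(r).$$

*Proof.* Draw a word as a graph with one vertex for each copy of the tensor, and one edge of color $i$ for each contraction in mode $i$. It has a left and a right open leg. Every letter has two vertices of its own.

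Put $\Xi_l=\mathcal Z+\mathrm i\mathcal Z_l$. Expand $P_w(\mathcal A+\sqrt v\,\Xi_l)$ according to the set $S$ of vertices that carry noise. The entries of $\Xi_l$ are circular Gaussians. By Wick's formula, the second moment of any linear image of a term is at most $2^{|S|}|S|!$ times that of its decoupled version $M$. In $M$, the vertices of $S$ carry independent real Gaussian tensors.

We prove three claims by induction, with $O(1)$ and $o(1)$ understood in every fixed moment:

1. $\|M\|=O(1)$.
2. If some vertex carries noise, then $\|U_j^\top MU_j\|=o(1)$.
3. If some vertex carries signal, then $\|M\|_F^2/d=o(1)$.

Consider a letter with inner matrix $W=\bigotimes_iM_i$, so that $\|W\|=O(1)$. Conditioning on $W$, the standard bound on Gaussian matrix norms gives three cases:

- With two noise vertices, its value $vZWZ'^\top$ has norm $O(v\sqrt d\sqrt{d^{K-1}})=O(1)$. Between independent matrices of rank at most $r$ and norm $O(1)$, this improves to $O(\sqrt{r/d})$.
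- With one noise vertex, its norm is $O(\sqrt{vd})=o(1)$, because $K\ge3$.
- With no noise vertex, its norm is at most $B\prod_i\|U_i^\top M_iU_i\|$.

Claims 1 and 2 follow. For claim 3, if an outermost letter has a signal vertex, then $\operatorname{rank}M\le r$. Otherwise some outermost letter has two noise vertices and signal inside $W$. Its conditional mean squared Frobenius norm is $d\prod_i(\|M_i\|_F^2/d)=o(d)$. Together with claim 1, this proves claim 3.

Claims 1 and 2 give the last two bounds of the lemma. By claim 3, only the all-noise term $Q_l=P(\sqrt v\,\Xi_l)$ matters for the first. Its average over $l$ differs from the real matrix $\mathbb E[Q_1\mid\mathcal Z]$ by $O(d/J)$ in mean square. The mean squared norm of that matrix is $\mathbb E\operatorname{tr}(Q_1Q_2^\top)$.

For words $w,w'$, Wick's formula expresses this as a sum over bijections between their vertex sets. With $2k$ vertices, a bijection leaves at most $Kk+1$ free indices. Equality holds exactly when it is an isomorphism preserving colors and both legs. An isomorphism thus contributes $v^{2k}d^{Kk+1}=d$, and any other bijection contributes at most 1.

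A connected graph with one edge of each color at every vertex has no nontrivial automorphism fixing a leg. Moreover, the graph determines the word. The two vertices of a letter are joined by $K-1\ge2$ disjoint strands, so the edges separating the two legs are exactly those between outermost letters. Deleting a letter's own vertices exposes its inner words, and we recurse. Therefore $\mathbb E\operatorname{tr}(Q_1Q_2^\top)=|P|^2d+O(1)$. ∎

**Lemma 6.** *For every $\delta>0$ there are real polynomials $\tilde f,\tilde g$ with the following property. Let $\tilde X_j$ be the iterate after at most $T_2$ sweeps using $\tilde f$. Then $P=\tilde g(\tilde X_j)$ satisfies $|P|\le\delta$, and $\|P(\mathcal A)-g(X_j)\|\le\delta$ for every $B$-bounded $\mathcal A$.*

*Proof.* Let $\Lambda=2+B(2L)^{K-1}$ and $\Omega=\{|z|\le1\}\cup[1,\Lambda]$. Extend $f$ to the disc by $f_0$, and $g$ by zero. Mergelyan's theorem states that on a compact set with connected complement, every continuous function holomorphic in the interior is a uniform limit of polynomials. It applies to $f$ and $g$ on $\Omega$. Conjugation symmetry lets us take real coefficients.

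The squared Taylor coefficients of $f_0$ sum to $(1-1/K)\sum_{l\ge0}K^{-l}=1$. By Parseval's identity and an arbitrarily small rescaling, we can make the coefficient norm of $\tilde f$ at most 1, and that of $\tilde g$ at most $\delta$. Then (6) gives $|\tilde X_j|\le1$ throughout, and $|P|\le\delta$.

For good enough approximations, $0<\tilde f\le2L$ on $[0,\Lambda]$, so all spectra stay in this interval. Continuous functions of symmetric matrices with spectrum in $[0,\Lambda]$ are uniformly continuous in spectral norm, independently of dimension. The number of updates is fixed, so the last claim follows. ∎

### B.3 Analysis of Algorithm 1

In this subsection, constants in $O(\cdot)$ depend only on $K$.

**The crude candidate.** Choose $B=C/\varepsilon$ with $C$ large. By Lemma 3, $\dim V_j^0\le r$ and $\|(I-P_j^0)\mathcal A_{(j)}\|^2\le B$. By Lemma 1(b), the projection onto $\bigotimes_jV_j^0$ has loss at most
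$$KBr+(1+O(\varepsilon))vr^K+o(r).\tag{7}$$
This suffices if $vr^K\ge Br/\varepsilon$. Otherwise $r=o(d)$, which we now assume. All spaces in step 1 have dimension at most $(1+KT_1)r=o(d)$. Lemma 3 therefore applies to the remaining thresholds in steps 1 and 2 for large $d$.

**Separating the strong directions.** Let $e_t=\|\mathcal A\times(I-P_j^t)\|_F^2$. This sequence decreases from $e_0\le Br$. With $T_1=\lceil2B/\zeta\rceil$, some $t\le T_1$ has $e_{t-1}-e_t\le\zeta r/2$. Condition on step 1, fix this $t$, and put
$$\mathcal A_1=\mathcal A\times(P_j^t),\qquad \mathcal A_0=\mathcal A\times(I-P_j^t).$$

Split each mode into $V_j^{t-1}$, its complement in $V_j^t$, and $(V_j^t)^\perp$. Consider the resulting blocks of $\mathcal A-\mathcal A_1-\mathcal A_0$. Those with no mode in $V_j^{t-1}$ have total squared norm at most $e_{t-1}-e_t$. Each other block has a mode $i$ in $V_i^{t-1}$ and a mode $j$ in $(V_j^t)^\perp$. By Lemma 2, these have total squared norm at most $\zeta r/2$. Hence
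$$\|\mathcal A-\mathcal A_1-\mathcal A_0\|_F^2\le\zeta r.\tag{8}$$

Each unfolding of $\mathcal A_1+\mathcal A_0$ is block diagonal, and within squared distance $\zeta r$ of rank $r$. So there are integers $0\le r_j\le r$ such that two tail sums are at most $\zeta r$: the squared singular values of $(\mathcal A_0)_{(j)}$ after the first $r_j$, and those of $(\mathcal A_1)_{(j)}$ after the first $r-r_j$. Lemma 2, applied in step 2, gives
$$\dim\hat V_j\le r-r_j+O(\varepsilon r),\qquad \operatorname{dist}\Big(\mathcal A_1,\bigotimes_j\hat V_j\Big)=O(\varepsilon\sqrt r).\tag{9}$$

**The weak directions.** The tensor $\mathcal A_0$ is $B$-bounded, and $\mathcal Y_0$ is $\mathcal A_0$ plus white noise of variance $v$. Take the sweep given by Lemma 4 for $\mathcal A_0$, and put
$$\mathcal A_D=\mathcal A_0\times(D_j),\qquad\mathcal A_\Pi=\mathcal A_0\times(\Pi_j).$$
Since $D_i\preceq g(X_i)$, (3) bounds every block that has both a factor $D_i$ and a factor $\Pi_j$. Thus
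$$\|\mathcal A_0-\mathcal A_D-\mathcal A_\Pi\|_F^2=O(r/L).\tag{10}$$

Let $i=j+1$ and $H_j=G_j(\mathcal A_0;g(X_i))$. The error $\hat G_j(\hat M_i)-H_j$ has three parts:

- The signal part has Frobenius norm at most $B\|U_i^\top(\hat M_i-g(X_i))U_i\|_F$. By Lemmas 5 and 6, this is at most $(B\delta+o_P(1))\sqrt r$.
- The cross terms have mean squared Frobenius norm at most $4\kappa vdB\,\mathbb E\|\hat M_iU_i\|_F^2=o(r)$.
- The centered noise part has spectral norm at most $C\kappa\|\hat M_i\|_F/\sqrt d$, by Lemma 1(a) and $K\ge3$. By Markov's inequality, this is at most $C\kappa\sqrt\delta$ with probability at least $1-\delta-o(1)$.

Choose $\delta$ last, and small enough. Then with probability at least $1-\varepsilon/B$, Lemma 2 applies for every $j$ with $\|E\|_F\le\varepsilon\tau\sqrt r$. By (3), the eigenvalues of $H_j$ after the first $s_j$ sum to at most $6r/L$. Therefore
$$\dim W_j\le s_j+O(\varepsilon r),\qquad \|\mathcal A_0\times_iD_i\times_j(I-P_{W_j})\|_F^2=O(\tau r).\tag{11}$$
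Also by (3), $\mathcal A_0\times_iD_i$ is within $O(\sqrt{r/L})$ of $\mathcal A_D$.

**The loss.** Let $\hat U_j=\hat V_j+W_j$. Combining (8)–(11) with $s_j\le r_j+r/L$ gives
$$\dim\hat U_j\le r-u_j+O(\varepsilon r),\qquad \operatorname{dist}\Big(\mathcal A,\bigotimes_j\hat U_j\Big)\le\|\mathcal A_\Pi\|_F+O(\varepsilon\sqrt r).\tag{12}$$
Use (4), Lemma 1(b) and $\prod_j(r-u_j)\le r^{K-1}(r-\bar u)$. The loss of this candidate is at most
$$vr^{K-1}(r-\bar u)+c_K\bar u+O(\varepsilon vR)\le(1+O(\varepsilon))vR,$$
because the first two terms are a convex combination of $vr^K$ and $c_Kr$.

On the exceptional event of probability $\varepsilon/B$, the candidate in (7) has loss $O(BvR)$. On the exponentially rare failures of Lemmas 1 and 3, use the candidate $\mathcal Y$ and Cauchy–Schwarz. So the best candidate also has expected loss at most $(1+O(\varepsilon))vR$.

Finally, compare the distances of the selected and the best candidate to the last copy. The selected one has error norm at most the best error norm plus $2\sqrt{\kappa v}\,\xi$. Here $\xi$ is the largest absolute value among a constant number of standard Gaussians. This term is negligible. Undoing the normalization and rescaling $\varepsilon$ proves Theorem 1. ∎

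## C Proof of Theorem 2

Rescale so that $\sigma^2/(n\rho^+)=1$. The responses can be generated by applying $\mathfrak X$ to $\mathcal Y=\mathcal A^*+\mathcal Z$ and adding independent Gaussian noise of covariance $\sigma^2I-\mathfrak X\mathfrak X^*\succeq0$. Averaging over this noise increases neither degree nor risk. It is therefore enough to consider polynomials in $\mathcal Y$.

We use Theorem 2.2 of Schramm and Wein (2022). For $Y=X+Z$ with independent standard Gaussian noise, every polynomial $p$ of degree at most $D$ satisfies
$$\mathbb E(p(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$
Here $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each $X_i$. Let $\kappa_m$ be the order-$m$ cumulant tensor of $\mathcal A^*$, which vanishes for odd $m$. Summing over entries, it suffices to prove
$$\sum_{2k-1\le D}\frac{\|\kappa_{2k}\|_F^2}{(2k-1)!}\le r^2.\tag{13}$$

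For perfect matchings $\pi,\pi'$ of $\{1,\dots,2k\}$, let $|\pi,\pi'|$ be $k$ minus the number of cycles in their union. This is the least number of *switches*, each re-pairing two edges, that turns one into the other.

A *configuration* is a tuple $(\pi_0,\dots,\pi_K)$ of matchings with connected union. Its *incidence graph* joins each pair of $\pi_0$ to the cycle of $\pi_0\cup\pi_j$ containing it, for every $j\ge1$. This graph is connected, with cyclomatic number
$$\omega=\sum_{j=1}^K|\pi_0,\pi_j|-(k-1)\ge0.$$
Call the configuration a *tree* if $\omega=0$.

By Wick's formula, $\kappa_{2k}$ is a sum over configurations, in which $\pi_0$ pairs the cores and $\pi_j$ pairs the factors $U_j$. Each has weight $\lambda^{2k}\prod_jr^{k-|\pi_0,\pi_j|}$ and identifies the mode-$j$ indices along $\pi_j$. Since $\lambda^4=\theta^2r^{2-2K}d^{-K}$,
$$\|\kappa_{2k}\|_F^2=\theta^{2k}r^2\sum_{\pi,\pi'}r^{-\omega-\omega'}d^{-\Delta},\qquad\Delta=\sum_{j=1}^K|\pi_j,\pi_j'|.\tag{14}$$

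**Lemma 7.** *(a) Every configuration becomes a tree after $\omega$ switches in $\pi_1,\dots,\pi_K$.*

*(b) If $(\pi_0,\bar\pi_1,\dots,\bar\pi_K)$ is a tree, then every matching $\mu$ satisfies $\sum_j|\mu,\bar\pi_j|\ge k-1+|\mu,\pi_0|$.*

*Proof.* (a) If $\omega>0$, choose an edge on a cycle of the incidence graph. It joins a pair $e\in\pi_0$ to a cycle of some color $j$. Switch $\pi_j$ so that it contains $e$. The incidence graph loses that edge and gains a leaf. It stays connected, and $\omega$ drops by one.

(b) The case $k=1$ is trivial. For $k\ge2$, delete from the incidence tree the cycles that contain a single pair. A leaf of what remains is a pair $e\in\pi_0$ belonging to exactly $K-1$ of the $\bar\pi_j$.

If $e\notin\mu$, switch $\mu$ so that it contains $e$. The left side drops by at least $(K-1)-1\ge1$, and the right side by at most 1. So we may assume $e\in\mu$. Delete the two vertices of $e$, and join their neighbors in the exceptional color. This gives a tree on $k-1$ pairs and lowers both sides by one. Induction finishes the proof. ∎

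Take a term of (14) and put $s=\omega+\omega'+\Delta$. Let $(\pi_0,\bar\pi_j)$ be the tree obtained from $\pi$ by Lemma 7(a). The triangle inequality gives $\sum_j|\pi_0',\bar\pi_j|\le k-1+s$, so $|\pi_0',\pi_0|\le s$ by Lemma 7(b). Hence $(\pi,\pi')$ arises from two copies of one tree by at most $3s$ switches. Each step has at most $3Kk^2$ choices, including doing nothing. Let $t_k$ be the number of trees. Since $d\ge r\ge2(3Kk^2)^3$,
$$\|\kappa_{2k}\|_F^2\le\theta^{2k}r^2t_k\sum_{s\ge0}\big((3Kk^2)^3/r\big)^s\le2\theta^{2k}r^2t_k.$$

To count trees, root them at vertex 1. For each color, the cycle through the root pair lists a sequence of further pairs. Each of these carries $K-1$ sequences of its own. An unlabeled rooted tree is therefore a $K$-tuple of words with $k-1$ letters in total, and it has $(2k-1)!$ labelings.

The generating function of words by total number of letters satisfies $Q=1/(1-zQ^{K-1})$. At $z=c_K^2$ the value $K/(K-1)$ is a fixed point. Induction on nesting depth thus gives $Q(z)\le K/(K-1)$ for $0\le z\le c_K^2$. Taking $z=\theta^2$,
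$$\sum_{k\ge1}\frac{t_kz^k}{(2k-1)!}=zQ(z)^K\le\frac1{K-1}\le\frac12.$$
This proves (13). ∎

## D Proof of Corollary 2

The case $\theta\le c_K$ is Theorem 2. Let $\theta>c_K$. In the units of Appendix B, $\|\mathcal A\|_F^2=(\theta'+o_P(1))r$, where $\theta'=(1-\varepsilon)\theta>c_K$ for small $\varepsilon$.

Since $r=o(d)$, each $U_j/\sqrt d$ is within $o_P(1)$ in spectral norm of its orthonormal polar factor $O_j$. Apply the Hanson–Wright inequality to $\mathcal C$ on a net of pairs of symmetric $r\times r$ contractions. The net has size $e^{O(r^2)}$, and $r^2=o(r^K)$. Uniformly over projectors $Q_1,Q_2$, we get
$$\|\mathcal A\times_1Q_1\times_2Q_2\|_F^2=\theta'r\big(\alpha_1\alpha_2+o_P(1)\big),\qquad\alpha_j=\operatorname{tr}(O_j^\top Q_jO_j)/r.$$

Take $Q_j=P_j^t+D_j$. These projectors fix $\mathcal A_1+\mathcal A_D$ and annihilate $\mathcal A_\Pi$. By (8) and (10),
$$\min\{\alpha_1,1-\alpha_1\}\le\alpha_1(1-\alpha_2)+\alpha_2(1-\alpha_1)=O(1/L).$$
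Also $\|\mathcal A\times_1(I-Q_1)\|_F=\|\mathcal A_\Pi\|_F+O(\sqrt{r/L})$. By (4), this gives $1-\alpha_1\le c_K/\theta'+O(\varepsilon)$, which is bounded away from 1. Hence $1-\alpha_1=O(1/L)$ and $\|\mathcal A_\Pi\|_F^2=O_\theta(r/L)$.

By (12) and $vr^K=o(r)$, the loss is $O_\theta(\varepsilon r)$. The exceptional events are handled as in Appendix B. ∎

## E Proof of Theorem 3

For $n>d^{K+1}$, use Theorem 1 with $\rho^-=1-o_P(1)$. Otherwise scale to $\sigma=1$, and let $\beta$ be the vectorized coefficient. Fix a small $\eta>0$, hold out $\lceil\eta n\rceil$ samples, and let $m$ be the number remaining. Their responses are $y=\bar X\bar\beta$, where $\bar\beta=(\beta,1)$ and $\bar X=[X,\text{noise}]$ is standard Gaussian. Estimates of $\beta$ are embedded with last coordinate zero.

Put $q=(1+\eta)^3R/m$, which is at most $1/(1+\varepsilon/2)$ for small $\eta$. Define the decreasing sequence
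$$\delta_1=b^2+2/\varepsilon,\qquad\delta_{t+1}=q(1+\delta_t).$$
For $\eta$ small and a constant $T$ large, $\delta_{T+1}\le(1+\varepsilon/2)R/(n-R)$. Define $a_t\ge0$ by
$$\sum_{j\le t}a_j^2=s_t:=\frac1{(1+\eta)(1+\delta_t)}.$$
Starting from $\hat\beta_1=0$, we construct $\hat\beta_t$ with $\|\hat\beta_t-\beta\|^2\le\delta_t$. We also construct orthonormal vectors $e_t$ with last coordinates $a_t+O(1/n)$.

**A new direction.** Let $\mathcal L_t$ be the span of $\hat\beta_1,\dots,\hat\beta_t$ and the first $T$ coordinate vectors. On $\mathcal L_t+\mathbb R\bar\beta$, the last-coordinate functional has squared norm $\operatorname{dist}(\bar\beta,\mathcal L_t)^{-2}\ge1/(1+\delta_t)$. On the orthogonal complement of $e_1,\dots,e_{t-1}$ in this space, its squared norm is therefore at least $a_t^2$. That complement has dimension at least 2. So it contains a unit vector $a_t\bar\beta-z$ with $z\in\mathcal L_t$ and $\|z\|\le b+2$.

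The algorithm branches over a $1/n$-net of this ball. We follow the branch whose point $z_t$ is closest to $z$. Let $e_t$ be the Gram–Schmidt normalization of $a_t\bar\beta-z_t$, which differs from it by $O(1/n)$. Let $u_1,\dots,u_t$ be the Gram–Schmidt orthonormalization of the observable vectors $a_jy-Xz_j$, $j\le t$.

**A denoising problem.** Condition on $\bar Xe_j$ and $\bar X^\top u_j$ for $j<t$, and on the algorithm's earlier randomness. This determines $e_t$. The restriction of $\bar X$ to the two orthogonal complements is still standard Gaussian, and $u_t\perp\bar Xe_j$ for $j<t$. Hence
$$\bar X^\top u_t=\chi_te_t+\Big(I-\sum_{j\le t}e_je_j^\top\Big)g_t,$$
where $\chi_t^2\sim\chi^2_{m-t+1}$ and the $g_t$ are independent standard Gaussian vectors. After a failure, we continue the sequence $g_t$ with independent Gaussians. Dropping the last coordinate gives
$$X^\top u_t+\sqrt m\,z_t=\sqrt m\,a_t\beta+g_t+O_P(1),$$
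with the error measured in Euclidean norm.

Combine the first $t$ of these with the deterministic weights $a_j/\sqrt{s_t}$, and add fresh $N(0,\eta I)$ noise. The result is
$$\sqrt{ms_t}\,\beta+N(0,(1+\eta)I)+h_t.$$
Here $h_t$ is independent of the fresh noise, and $\|h_t\|$ is tight, with tail bounds that do not depend on the denoiser.

Apply Algorithm 1. Condition on everything except the fresh noise and the denoiser's own randomness. By Cauchy–Schwarz, a shift of norm at most $\Delta$ turns a failure probability $p$ into at most $e^{\Delta^2/(2\eta)}\sqrt p$. Choose $\Delta$ large, and then the tolerance in Theorem 1 small. Except with probability $\varepsilon/(2T)$, the rescaled output satisfies
$$\|\hat\beta_{t+1}-\beta\|^2\le\frac{(1+\eta)^2R}{ms_t}=\delta_{t+1}.$$

**Selection.** There are $n^{O(T^2)}$ branches. Output the final estimate with the smallest held-out residual. Gaussian and chi-square tail bounds, with a union bound over branches, show that with probability $1-o(1)$ its loss is at most $(1+\eta)\delta_{T+1}+C\log n/n$. Since $\log n=o(R)$, Theorem 3 follows. ∎
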